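# A Short Proof of the Convergence Bounds for Regularized Spectral Clustering with a Nonexpansive Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins, Liu, Xu, Mukherjee and Singh give two $O(1/\sqrt T)$ bounds for projected stochastic gradient descent on the Stiefel manifold, assuming that the projection is nonexpansive on a ball containing the iterates. We prove both bounds by projecting a single midpoint. The argument uses no probability, no convexity of the objective and no summation. It is short because the hypothesis, in its standard meaning, forces the iterates to be constant. We therefore also prove the bounds when nonexpansiveness is required only along the run and only towards a fixed reference point. This version needs nonnegative stepsizes, a radius that bounds the initial distance to that point, and a consistent normalization of the gradient. Its proof is a modest streamlining of the classical one. Two examples show that the last two requirements cannot be dropped.

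## 1 Introduction

Clustering a large image collection often involves several feature representations, together with side information such as tags. Collins et al. [2] combine these in a spectral objective with a convex regularizer. One of their algorithms samples the graph Laplacian, takes a subgradient step, and projects back onto the matrices with orthonormal columns. Their main theorem bounds the error of the averaged iterate for two stepsize rules, one constant and one of Polyak type.

The feasible set is not convex, so the theorem *assumes* that the projection is nonexpansive on a ball containing the iterates. The familiar way to use such an assumption is to derive a recursion for the squared distance to the limit, take expectations, sum, and finish each stepsize rule separately.

The **goal** of this paper is a simpler proof that **a)** covers both stepsize rules with their stated constants; **b)** allows a non-smooth regularizer and any unbiased sampling scheme of bounded variance; **c)** relies on no outside lemma. Our main **contribution** is a geometric proof of a few lines for the theorem as stated (Section 3.1). It also shows that the stated hypothesis excludes every run that moves. The authors of [2] may well have intended a weaker hypothesis, concerning only the points that the algorithm projects. Section 3.2 proves the bounds under that reading, with the radius, the normalization and the sign of the steps made explicit. There our simplification is small: we keep the classical recursion and only merge the two concluding arguments.

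**Related Work.** The proof in [2] is deferred to an extended version that we have not seen, so we compare with the shortest arguments we know for bounds of this form. Over a convex set, the constant stepsize analysis is that of Nemirovski et al. [6]. The second rule is due to Polyak [9]. Hazan and Kakade [4] give a short analysis that bounds the sum of squared errors and then applies Cauchy–Schwarz. Orabona and D'Orazio [7] instead treat the squared error as a surrogate objective, and Garrigos and Gower [3] collect stochastic versions. All of these start from the distance recursion.

The midpoint argument is also classical, in another setting. It is the usual proof that a nonexpansive map on a convex subset of a Hilbert space has a convex set of fixed points (see [1, Ch. 4] for this fact). Phelps [8] related nonexpansive nearest-point maps to convexity. What we add is the observation that this argument settles the theorem of [2]. Finally, Li et al. [5, Lemma 1] show that after a *tangent* step, projection onto the Stiefel manifold does not increase the distance to any feasible point. The hypothesis of Section 3.2 is an inequality of that type.

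## 2 Regularized Spectral Clustering Model

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Let $L\in\mathbb R^{n\times n}$ be the sum of the Laplacians of the views, so that $L$ is symmetric positive semidefinite. Let $g:\mathbb R^{n\times p}\to\mathbb R$ be convex. The problem is

$$
\min_{V\in\Omega}\ f(V):=\tfrac12\operatorname{tr}(V^\top LV)+g(V),\qquad \Omega:=\{V\in\mathbb R^{n\times p}:V^\top V=I\}.\tag{1}
$$

The function $f$ is convex on $\mathbb R^{n\times p}$. If $\partial g(V)$ denotes a chosen subgradient of $g$, then $LV+\partial g(V)$ is a subgradient of $f$. The only geometric fact we need about $\Omega$ is that it lies on a sphere: $\|V\|^2=p$ for all $V\in\Omega$.

**Normalization.** In [2], the trace term has no factor $\frac12$, and the update (4) there uses the gradient $2LV$. The theorem, its constants and the subsequent formula for $\partial f$ all use $LV$. We follow the theorem, which amounts to absorbing the factor 2 into $L$ and its samples. The proof in Section 3.1 is valid wherever this factor is placed. In Section 3.2 it must be placed consistently.

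## 3 Projected Stochastic Gradient Procedure

Let $\hat L_1,\hat L_2,\dots$ be independent random matrices with mean $L$, and put $\Delta_t=\hat L_t-L$. Let $\mathcal P_\Omega$ send each matrix to a nearest point of $\Omega$. The selections $\mathcal P_\Omega$ and $\partial g$ are taken to be measurable. From a fixed $V_1\in\Omega$, the method computes

$$
Y_t=V_t-\gamma_t\big(\hat L_tV_t+\partial g(V_t)\big),\qquad V_{t+1}=\mathcal P_\Omega(Y_t).\tag{2}
$$

The constants of [2] are

$$
\sigma^2=\sup_{V\in\Omega,\,t}\mathbb E\|\Delta_tV\|^2,\qquad M=\max_{V\in\Omega}\|LV\|,\qquad N=\sup_{V\in\Omega}\|\partial g(V)\|.
$$

Write $K=\sqrt{(M+N)^2+\sigma^2}$ and $\Upsilon=K/\sqrt T$. The stepsizes below presuppose $0<K<\infty$. Let $\bar V_T=\frac1T\sum_{t=1}^TV_t$. The stepsize-weighted average in part i) of the original theorem equals $\bar V_T$, since the stepsize there is constant.

### 3.1 Convergence under Nonexpansiveness on a Ball

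**Theorem 1 ([2, Theorem 1]).** *Let $V^*$ be a limit point of the iterates (2), and let $f^*=f(V^*)$. Assume that the iterates lie in a ball $B\subset\mathbb R^{n\times p}$ of radius $\delta>0$ on which $\mathcal P_\Omega$ is nonexpansive, that is,*

$$
\|\mathcal P_\Omega(X)-\mathcal P_\Omega(X')\|\le\|X-X'\|\qquad\text{for all }X,X'\in B.\tag{3}
$$

***i)*** *For $\gamma_t=\phi\delta/(K\sqrt T)$ with $\phi>0$,*

$$
\mathbb Ef(\bar V_T)-f^*\le(\phi+\phi^{-1})\frac\delta2\Upsilon.
$$

***ii)*** *For $\gamma_t=\theta_t(f(V_t)-f^*)/K^2$ with fixed numbers $\theta_t\in(0,2)$,*

$$
\mathbb Ef(\bar V_T)-f^*\le\frac{\delta}{\sqrt{\theta_{\min}}}\Upsilon,\qquad\text{where }\ \theta_{\min}=\min_{t\le T}\big(1-(\theta_t-1)^2\big).
$$

*Proof.* Fix $t$. Let $Z=\frac12(V_1+V_t)\in B$ and $r=\frac12\|V_1-V_t\|$. Since $\mathcal P_\Omega$ fixes $V_1$ and $V_t$, (3) places $\mathcal P_\Omega(Z)$ within distance $r$ of both. The closed balls of radius $r$ about these two points meet only at $Z$, so $Z=\mathcal P_\Omega(Z)\in\Omega$. By the parallelogram law,

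$$
p=\|Z\|^2=\tfrac12\|V_1\|^2+\tfrac12\|V_t\|^2-r^2=p-r^2 .
$$

Thus $V_t=V_1$ for every $t$. Hence $\bar V_T=V^*=V_1$, and the left sides of i) and ii) are zero. ∎

The argument applies to each sample path separately. It needs no assumption on the center of $B$ or the sign of $\gamma_t$, and it does not assume that $V^*$ is deterministic.

### 3.2 Convergence under Nonexpansiveness along the Run

To obtain a statement about runs that move, we must weaken (3). We keep only its instance $X=Y_t$, $X'=V^*$, which is the inequality that the classical analysis uses. The iterates no longer need to converge or to stay in a ball.

**Theorem 2.** *Let $V^*\in\Omega$ be a deterministic point, let $f^*=f(V^*)$, and let $\delta>0$ satisfy $\|V_1-V^*\|\le\delta$. Assume that, almost surely for each $t\le T$, we have $\gamma_t\ge0$ and*

$$
\|\mathcal P_\Omega(Y_t)-V^*\|\le\|Y_t-V^*\|.\tag{4}
$$

*Then conclusions i) and ii) of Theorem 1 hold.*

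*Proof.* Put $e_t=f(V_t)-f^*$ and $D_t=LV_t+\partial g(V_t)$. Then $\|D_t\|\le M+N$, and convexity gives $\langle D_t,V_t-V^*\rangle\ge e_t$. Let $\mathbb E_t$ denote expectation given $\hat L_1,\dots,\hat L_{t-1}$. These samples determine $V_t$ and $\gamma_t$, while $\Delta_tV_t$ has conditional mean zero and conditional second moment at most $\sigma^2$. So (4) yields the classical recursion

$$
\begin{aligned}
\mathbb E_t\|V_{t+1}-V^*\|^2&\le\|V_t-V^*-\gamma_tD_t\|^2+\gamma_t^2\sigma^2\\
&\le\|V_t-V^*\|^2-2\gamma_te_t+\gamma_t^2K^2 .
\end{aligned}
$$

Set $u_t=K^2\gamma_t$ and $\varepsilon=\delta\Upsilon$, so that $K^2\delta^2=T\varepsilon^2$. Multiplying by $K^2$, taking expectations and summing gives

$$
\sum_{t=1}^T\mathbb E\big(2u_te_t-u_t^2-\varepsilon^2\big)\le0.\tag{5}
$$

Let $b$ denote the bound to be proved. In case i) we have $u_t=\phi\varepsilon$ and $b=(\phi+\phi^{-1})\varepsilon/2$. In case ii) we have $u_t=\theta_te_t$ and $b=\varepsilon/\sqrt{\theta_{\min}}$. Therefore

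$$
\begin{aligned}
\text{i)}\quad&2u_te_t-u_t^2-\varepsilon^2=2\phi\varepsilon\,(e_t-b),\\
\text{ii)}\quad&2u_te_t-u_t^2-\varepsilon^2\ge\theta_{\min}(e_t^2-b^2)\ge2\theta_{\min}b\,(e_t-b).
\end{aligned}
$$

In both cases the factor in front of $e_t-b$ is a positive constant, so (5) gives $\frac1T\sum_t\mathbb Ee_t\le b$. By convexity, $f(\bar V_T)-f^*\le\frac1T\sum_te_t$. ∎

Compared with the usual treatment of Polyak's rule [4], the inequality $(e_t-b)^2\ge0$ replaces the passage from squared errors to errors, both over time and in expectation. The rest of this proof is standard.

**Sign of the Stepsize.** In case i), $\gamma_t>0$ automatically. In case ii), $\gamma_t\ge0$ means $f(V_t)\ge f^*$. This holds when the objective decreases monotonically to $f^*$, which is the setting described in [2] just before the theorem. It also holds when $V^*$ minimizes $f$ over the feasible part of a ball containing the iterates.

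**Random Limit Points.** Suppose that the iterates stay in the closed ball $B$ of radius $\delta$ about $V_1$, that the steps are nonnegative, and that (4) holds with every point of $B\cap\Omega$ in place of $V^*$. Then the bounds also hold for a limit point that depends on the sample path. For i), apply Theorem 2 to a fixed minimizer of $f$ on $B\cap\Omega$, whose value is at most that of any limit point. For ii), $f^*$ is an input to the algorithm and hence a fixed number. Apply Theorem 2 to any fixed point of $B\cap\Omega$ at which $f$ takes that value.

## 4 Examples

Theorem 2 fixes two conventions that are immaterial in Theorem 1: the meaning of $\delta$ and the placement of the factor 2. We now show that both are needed under (4), even for runs that converge and stay in a ball.

Take $n=2$, $p=1$ and $L=0$. For $0<s\le1/\sqrt2$, put $c=\sqrt{1-s^2}$ and

$$
g(v)=|v_2-s|,\qquad\partial g(v)=(0,\operatorname{sign}(v_2-s)),\qquad V_1=(1,0),\qquad V^*=(c,s),
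$$

with $\operatorname{sign}0=0$. Then $M=0$, $N=1$ and $f^*=0$.

**Center of the Ball:** Let $\hat L_t=0$ and $T=1$, so that $K=\Upsilon=1$. The step $\gamma_1=s/c$ gives $Y_1=(1,s/c)$, and hence $V_t=V^*$ for all $t\ge2$. Thus (4) holds for a run that moves.

All iterates lie in a closed ball of radius $\delta=\frac12\|V_1-V^*\|$. With this $\delta$, the run follows rule i) with $\phi=s/(c\delta)$, and also rule ii) with $\theta_t=1/c$. Its error is $f(\bar V_1)-f^*=s$. As $s\to0$ we have $\delta/s\to\frac12$, $\phi\to2$ and $\theta_{\min}\to1$, so the two bounds are asymptotic to $5s/8$ and $s/2$. Both fail on arbitrarily small balls. Under (4), therefore, $\delta$ cannot be the radius of a ball with an arbitrary center.

**The Factor 2:** Let $s=c=1/\sqrt2$ and $0<q<1$. Let the $\zeta_t$ be independent, equal to $1/q$ with probability $q$ and to $0$ otherwise. Set

$$
\hat L_t=\frac{1-\zeta_t}{2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\text{so that}\qquad\mathbb E\hat L_t=0,\quad K^2=1+\frac{1-q}{4q}.
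$$

Keep this value of $K$, but run (2) with $2\hat L_t$ in place of $\hat L_t$ and with $\gamma_t=q$. If $V_t=V_1$, then $Y_t=(1,q\zeta_t)$, so the iterate jumps to $V^*$ with probability $q$ and otherwise stays. If $V_t=V^*$, then $Y_t=(1-q+q\zeta_t)V^*$ and the iterate stays. At every step either $Y_t\in\Omega$ or $\mathcal P_\Omega(Y_t)=V^*$, so (4) holds. Also $V_t\to V^*$ almost surely.

Take $\delta^2=\|V_1-V^*\|^2=2-\sqrt2$, $q=1/100$ and $T=200$. Since $f$ is affine on the segment from $V_1$ to $V^*$,

$$
\mathbb Ef(\bar V_T)-f^*=\frac{1-(1-q)^T}{\sqrt2\,qT}\ge\frac{1-\exp(-2)}{2\sqrt2}>0.30 .
$$

The stepsize is that of rule i) with $\phi=qK\sqrt T/\delta$, for which the bound would be

$$
\frac{qK^2}{2}+\frac{\delta^2}{2qT}=\frac{1.03}{8}+\frac{2-\sqrt2}{4}<0.28 .
$$

Under (4), therefore, the update and the constants must use the same normalization.

## 5 Conclusion

With nonexpansiveness on a ball given its standard meaning, the main theorem of [2] follows from projecting one midpoint, and its hypothesis admits only constant runs. With nonexpansiveness required only along the run, the same bounds hold for nonnegative steps, provided that $\delta$ bounds the initial distance to the reference point and the gradient is normalized consistently. For that version we have shortened the end of the classical proof, but we do not know a proof that avoids the distance recursion.

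## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
2. Collins, M.D., Liu, J., Xu, J., Mukherjee, L., Singh, V.: Spectral clustering with a convex regularizer on millions of images. In: Fleet, D., et al. (eds.) ECCV 2014, Part III. LNCS, vol. 8691, pp. 282–298. Springer (2014)
3. Garrigos, G., Gower, R.M.: Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235 (2023)
4. Hazan, E., Kakade, S.: Revisiting the Polyak step size. arXiv:1905.00313 (2019)
5. Li, X., Chen, S., Deng, Z., Qu, Q., Zhu, Z., So, A.M.C.: Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. SIAM Journal on Optimization 31(3), 1605–1634 (2021). arXiv:1911.05047
6. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19(4), 1574–1609 (2009)
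7. Orabona, F., D'Orazio, R.: New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219 (2025)
8. Phelps, R.R.: Convex sets and nearest points. Proceedings of the American Mathematical Society 8, 790–797 (1957)
9. Polyak, B.T.: Minimization of unsmooth functionals. USSR Computational Mathematics and Mathematical Physics 9(3), 14–29 (1969)
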